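\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\miss}{\mathrm{miss}}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}

\title{On the VC Dimension of Meta-Learned Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Baxter's model of meta-learning, an algorithm sees $m$ examples from each of $n$ domains and returns a hypothesis class for use on later domains. The class should contain good hypotheses and have small VC dimension. Alon, Hanneke, Moran and Shalit analyzed this model for finite families of classes. They showed that proper learnability of an infinite family can be independent of ZFC, and proposed allowing any output class of small VC dimension.

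We treat arbitrary families, and find that the answer depends on where the VC dimension is measured. Suppose it is measured on samples from new domains, which is enough for uniform convergence. Then one combinatorial parameter characterizes meta-learnability: dimension $d$ is attainable if and only if the family jointly shatters only boundedly many sets of size $d+1$. For fixed $d$, this parameter also gives the number of domains needed, up to logarithmic factors. If instead the VC dimension is measured on the whole instance space, meta-learning can fail even when the parameter is small. For every $r$ we construct a family of classes of VC dimension one whose union has VC dimension at most $r+2$. After $\widetilde O(r)$ domains, one can output a class that has dimension two on new samples. Yet no amount of data yields an arbitrarily accurate class of VC dimension below $r$, and outputs of dimension $o(r)$ have error $1/2-o(1)$. Thus learning to learn from few examples is strictly more powerful than learning a class of small VC dimension.
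\end{abstract}

\section{Introduction}
A classical learner starts from a hypothesis class, and the VC dimension of that class determines how many examples it needs. The class itself comes from prior knowledge. Meta-learning tries to obtain this knowledge from data, using earlier domains to make a later one cheaper to learn.

Baxter \cite{baxter} formalized this as the problem of choosing a hypothesis class. Domains are drawn from an unknown meta-distribution, and some class in a known family $\HH$ fits them. The meta-algorithm looks for such a class, and a new domain is then learned by empirical risk minimization (ERM) inside it. A familiar example is learning a representation on top of which each new domain fits a linear classifier. In this account, meta-learning helps because it replaces a large class by one of small VC dimension.

We ask when such a reduction is possible, and whether it accounts for everything that meta-learning can achieve.

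\subsection{Meta-learnability}
Alon, Hanneke, Moran and Shalit \cite{ahms} studied meta-ERMs, which return a member of $\HH$ consistent with the data, for finite families of VC classes. They also exhibited an infinite family whose proper learnability is independent of ZFC, and concluded that no simple dimension characterizes the proper model. They left open the study of infinite families, and of improper meta-algorithms whose output has small VC dimension. Some restriction on the output is needed, since otherwise one can return the union of all the classes without looking at the data.

There are two natural ways to impose the restriction. The \emph{global} one bounds the VC dimension of the output on the entire instance space. The \emph{local} one bounds it on a sample from a new domain, with high probability. Both give the usual guarantees for ERM on new domains.

We characterize local meta-learnability for all families. We then show that the global requirement can remove almost all the benefit of the training domains, even in families where the local one is easy to meet.

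\subsection{Learning surface}
The learning surface of \cite{ahms} records the error as a function of the number of domains $n$ and the number of examples per domain $m$. For finite families their upper bound has the form $\log|\HH|/n+O_\HH(\log m/m)$. We obtain a surface of the same shape for infinite families, up to logarithmic factors, with $\log|\HH|$ replaced by a shattering parameter. A lower bound shows that this parameter is the right one for each family.

\section{Problem setup}
\subsection{Meta-learning a hypothesis class}
Let $\cX$ be any set. A domain is a distribution $D$ on $\cX\times\{0,1\}$, and a meta-distribution is a distribution $Q$ on domains. For a hypothesis $h$ and a class $\cH\subseteq\{0,1\}^\cX$, put
\[
L_D(h)=\Pr_{(x,y)\sim D}(h(x)\ne y),\qquad L_D(\cH)=\inf_{h\in\cH}L_D(h),\qquad L_Q(\cH)=\E_{D\sim Q}L_D(\cH).
\]
A family $\HH$ is any nonempty set of nonempty classes. We write $\RE(\HH)$ for the set of $Q$ with $\inf_{\cH\in\HH}L_Q(\cH)=0$. As in \cite{bhmsy}, we avoid questions of measurability by taking domains and meta-distributions to be countably supported.

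An \emph{$m$-sample from $Q$} is obtained by drawing $D\sim Q$ and then $m$ independent examples from $D$. A meta-algorithm receives $n$ independent $m$-samples and returns a nonempty class $\cC\subseteq\{0,1\}^\cX$. It may be randomized.

A class \emph{realizes} a labeled sample if one of its hypotheses agrees with the whole sample. For $\GG\subseteq\HH$, let $\GG[B_1,\dots,B_t]$ be the set of classes in $\GG$ that realize each of the samples $B_1,\dots,B_t$. If the samples come from $Q\in\RE(\HH)$, then $\HH[B_1,\dots,B_t]\neq\emptyset$. Indeed, the finitely many domains and examples involved have positive mass, so every class with small enough $L_Q$ realizes all the samples.

\subsection{Local and global meta-learnability}
Let $\sh_Q(\cC;d,k)$ be the probability that $\cC$ shatters some $d+1$ of the points in a $k$-sample from $Q$.

\begin{definition}[Meta-learnability at dimension $d$]
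A family $\HH$ is \underline{globally meta-learnable} at dimension $d$ if for every $\varepsilon>0$ there are $n,m$ and a meta-algorithm whose output always has VC dimension at most $d$, and satisfies $\E L_Q(\cC)\le\varepsilon$ for all $Q\in\RE(\HH)$.

It is \underline{locally meta-learnable} at dimension $d$ if for every $\varepsilon>0$ and $k\in\mathbb N$ there are $n,m$ and a meta-algorithm such that, for all $Q\in\RE(\HH)$,
\[
\E L_Q(\cC)\le\varepsilon\qquad\text{and}\qquad\E\sh_Q(\cC;d,k)\le\varepsilon .
\]
\end{definition}

A proper meta-learner for classes of VC dimension at most $d$ is a global one, and a global meta-learner is a local one. Our parameter is based on Baxter's notion of shattering.

\begin{definition}[Joint shattering number]
Sets $A_1,\dots,A_j\subseteq\cX$, not necessarily distinct, are \underline{jointly shattered} by $\GG$ if $\GG[(A_1,\sigma_1),\dots,(A_j,\sigma_j)]\ne\emptyset$ for all labelings $\sigma_i\colon A_i\to\{0,1\}$. The \underline{joint shattering number} $N_d(\HH)$ is the supremum of all $j$ such that $\HH$ jointly shatters $j$ sets of size $d+1$.
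\end{definition}

In Baxter's notation, $N_d(\HH)<n$ exactly when $d_\HH(n)\le d$. If $\HH$ is finite and its classes have VC dimension at most $d$, counting labelings gives $N_d(\HH)\le2^{d+1}\ln|\HH|$.

\subsection{Main results}
\begin{theorem}[Characterization of local meta-learnability]\label{thm:char}
A family $\HH$ is locally meta-learnable at dimension $d$ if and only if $N_d(\HH)<\infty$.

Moreover, fix $d$ and let $N=N_d(\HH)<\infty$. Then $\widetilde O((N+1)/\varepsilon)$ domains with $\max\{k,\widetilde O(1/\varepsilon)\}$ examples each suffice. For $k>d$ and $\varepsilon<4^{-d-3}$, one needs $\Omega((N-1)/\varepsilon)$ domains, however many examples they have. The constants depend only on $d$, and $\widetilde O$ hides powers of $\log((N+2)k/\varepsilon)$.
\end{theorem}

\begin{proof}[Proof idea]
One consistent class may be too small to fit new domains, and the union of all consistent classes may shatter new samples. We return the union of the classes that are consistent with part of the data and with a few \emph{fictitious} domains. Whenever the current union shatters too many sampled points, we invent labels for them and require every class to realize these labels. Since the points were shattered, any labeling leaves some class. We can therefore pick the labeling that most reduces a potential, and this bounds the number of fictitious domains.
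\end{proof}

The theorem is proved in Sections~\ref{sec:n} and~\ref{sec:m} and Appendices~\ref{app:upper}--\ref{app:m}. The constant in the upper bound is exponential in $d$. It becomes polynomial if the output is allowed dimension $2d$.

One might hope to prune the output further, so that its VC dimension is bounded everywhere by some function of $d$. This is impossible.

\begin{theorem}[The VC dimension cannot be reduced globally]\label{thm:sep}
For every $r\ge3$ there is a countable family $\HH$ of finite classes, over a countable set $\cX$, with the following properties.
\begin{enumerate}
\item Every class has VC dimension at most $1$ and dual Helly number at most $2$. The union satisfies $r\le\VC(\bigcup\HH)\le r+2$.
\item $N_2(\HH)=O(r\log r)$. Hence $\HH$ is locally meta-learnable at dimension $2$ from $\widetilde O(r/\varepsilon)$ domains.
\item $\HH$ is not globally meta-learnable at dimension $r-1$. Furthermore, for all $n,m$ and $1\le v\le r$, every meta-algorithm whose outputs have VC dimension at most $v$ satisfies
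\[
\sup_{Q\in\RE(\HH)}\E L_Q(\cC)\ \ge\ \frac12-\sqrt{\frac{v\ln(er/v)}{2r}} .
\]
\end{enumerate}
\end{theorem}

Here dual Helly number at most $2$ means that every unrealized sample has an unrealized subsample of at most two examples. For finite families, this condition makes two examples per domain enough for every meta-ERM \cite{ahms}.

\begin{proof}[Proof idea]
Whatever domains have been seen, a new one is left with $2^r$ equally likely types, which between them shatter many sets of size $r$. An accurate class must accommodate most of these types. However, the shattered sets depend on the other domains in a way that prevents many of them from being shattered jointly. We obtain this dependence by reflecting one vertex of a regular simplex while the others stay fixed.
\end{proof}

The construction is in Section~\ref{sec:imp} and the proof is in Appendix~\ref{app:sep}.

For this family, a learner without training domains needs $\Omega(r)$ examples from a new domain. After meta-learning, ERM needs only $\widetilde O(1/\varepsilon)$, independently of $r$. Yet every method that learns a representation and then fits a classifier of VC dimension $o(r)$ on top of it does about as well as random guessing. The gap is close to the largest possible: returning $\bigcup\HH$ requires no data, and unlimited data lowers the attainable global dimension by at most two.

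On finite instance spaces, the two notions differ by a polylogarithmic factor in the number of domains.

\begin{theorem}[Finite instance spaces]\label{thm:fin}
For fixed $d$, a family over a finite set $\cX$ with $N=N_d(\HH)<\infty$ is globally meta-learnable at dimension $d$ from $\widetilde O((N+1)\log^2(2|\cX|)/\varepsilon)$ domains.

Conversely, there is $c>0$ such that the following holds for every $r\ge20$. The family of Theorem~\ref{thm:sep} has subfamilies over arbitrarily large finite sets $\cX$ for which global learning at dimension $\lfloor r/10\rfloor$ with $\varepsilon=1/100$ needs at least $\frac12(\ln|\cX|)^{c/r}$ domains. Local learning of the whole family, with the same dimension and $\varepsilon$, needs at least $\frac12(\ln k)^{c/r}$ domains.
\end{theorem}

In particular, some power of $\log k$ is necessary in Theorem~\ref{thm:char}. See Appendix~\ref{app:fin} for the proof.

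\section{Related work}
Baxter \cite{baxter} introduced joint shattering to bound the number of examples needed to learn a fixed collection of tasks. Aliakbarpour et al.\ \cite{abbssu} characterized that multitask problem by the VC dimension of a composite class, and reduced improper meta-learning to it. It thus follows from earlier work that a small joint shattering number allows \emph{prediction} on a new domain from few examples. That reduction does not produce a class with a uniform convergence guarantee. For learning a class, \cite{baxter} assumes finite covering numbers, \cite{abbssu} assumes finite VC dimension or pseudodimension of certain auxiliary classes, and \cite{ahms} assumes a finite family. These are sufficient conditions under which a meta-ERM succeeds, so none of them covers the family in Theorem~\ref{thm:sep}.

More recently, Fukuchi et al.\ \cite{fhm} analyzed a method for regression that selects a representation by minimizing downstream complexity, and Hanneke and Xu \cite{hx} proved limits on adaptation in multitask learning. Those results concern different models. Measuring the VC dimension on the sample is a classical idea in single-task learning; see \cite{sbwa}.

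N.~Alon, Hanneke, Holzman and Moran \cite{ahhm} showed that a learnable class of partial functions need not extend to a VC class of total functions. The obstacle in Theorem~\ref{thm:sep} is of another kind. Every hard meta-distribution there is fitted exactly by a total class of VC dimension at most one, but no comparable class can be found from data.

Our proofs borrow several ideas. The potential in Lemma~\ref{lem:pot} adapts the counting of shattered sets used for disambiguation in \cite{ahhm}, and the union bound over transcripts follows the sample compression argument \cite{lw}. Parts (i) and (ii) of Lemma~\ref{lem:markers} are modeled on the pseudo-cubes of \cite{ds}, and in particular on the square-free pseudo-cubes that Brukhim et al.\ \cite{bcdmy} obtained from the work of Januszkiewicz and \'Swi\k{a}tkowski \cite{js}. We need to exclude only certain squares, and for this the Euclidean short diagonals inequality, as used by Enflo \cite{enflo}, is enough. Representing a graph by intersections of subspaces goes back to Pudl\'ak and R\"odl \cite{pr}.

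\section{Analysis}
\subsection{Number of domains}\label{sec:n}
Suppose $N=N_d(\HH)<\infty$. We treat two choices of output dimension $d'$ together:
\[
(d',\kappa)=(d,\,2^{d+1})\qquad\text{or}\qquad(d',\kappa)=(2d,\,2).
\]
The meta-algorithm uses $2n$ independent $m$-samples. Call the first $n$ of them $B_1,\dots,B_n$. Discard the labels of the others, and call the resulting point sequences the \emph{probes} $P_1,\dots,P_n$.

For $\GG\subseteq\HH$, let $\Phi_t(\GG)$ count the indexed collections $(A_i)_{i\in I}$ that are jointly shattered by $\GG$, where $I\subseteq[t]$ and $A_i$ is a set of $d+1$ points of $P_i$. The empty collection is counted whenever $\GG\neq\emptyset$.

\paragraph{The meta-algorithm.} Set $\GG_n=\HH$. For $t=n,n-1,\dots,1$:
\begin{enumerate}
\item Let $\cC_t$ be the union of the classes in $\GG_t[B_1,\dots,B_{t-1}]$.
\item If $\cC_t$ shatters a set $A$ of $d'+1$ points of $P_t$, choose a labeling $\sigma$ of $A$ that minimizes $\Phi_{t-1}(\GG_t[(A,\sigma)])$, and set $\GG_{t-1}=\GG_t[(A,\sigma)]$. We call this an \emph{update}.
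\item Otherwise set $\GG_{t-1}=\GG_t$.
\end{enumerate}
Ties are broken by a fixed rule. The output is $\cC=\cC_t$ for a uniformly random $t\in[n]$.

\medskip
Thus the algorithm gives up one real sample at every step, and occasionally adds a fictitious sample $(A,\sigma)$. The next lemma limits how often it does the latter.

\begin{lemma}[Decrease of the potential]\label{lem:pot}
For every $\GG\subseteq\HH$ and every set $A$ of $d'+1$ points of $P_t$, some labeling $\sigma$ satisfies $\Phi_{t-1}(\GG[(A,\sigma)])\le(1-1/\kappa)\,\Phi_t(\GG)$.
\end{lemma}

Let $\miss_Q(\cC;m)$ be the probability that $\cC$ fails to realize an $m$-sample from $Q$.

\begin{theorem}[Upper bound with respect to $n$]\label{thm:upper}
For all $n\ge1$, $m\ge2$ and $Q\in\RE(\HH)$, the output of the meta-algorithm satisfies
\[
\max\big\{\E\miss_Q(\cC;m),\ \E\sh_Q(\cC;d',m)\big\}\ \le\ \eta:=\frac{3\kappa N(d+1)^2\ln^2(2nm)}{n}.
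\]
\end{theorem}

\begin{proof}[Proof idea]
The class $\cC_t$ always realizes $B_t$, and it shatters $d'+1$ points of $P_t$ only at updates. It depends on $B_t$ and $P_t$ only through a short record of the updates. A union bound over records transfers both facts to fresh samples.
\end{proof}

\begin{theorem}[Lower bound with respect to $n$]\label{thm:lower}
Let $N=N_d(\HH)$, possibly infinite, and let $k>d$. For every meta-algorithm that uses $n\geq1$ domains, with any number of examples each, there is $Q\in\RE(\HH)$ with
\[
\E L_Q(\cC)+\E\sh_Q(\cC;d,k)\ \ge\ 4^{-d-2}\min\Big\{1,\frac{N-1}{n}\Big\}.
\]
\end{theorem}

Appendices~\ref{app:upper} and~\ref{app:lower} contain the proofs.

\subsection{Number of examples per domain}\label{sec:m}
The classical symmetrization arguments use the VC dimension only on the sample. They give the following guarantees on a new domain, where $L_S$ denotes empirical error.

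\begin{lemma}[Learning inside the output class]\label{lem:down}
Fix a nonempty class $\cC$, a meta-distribution $Q$, and $m\ge2$. Every ERM over $\cC$ that receives $\lfloor m/2\rfloor$ examples from $D\sim Q$ has expected error at most
\[
\miss_Q(\cC;m)+\sh_Q(\cC;d',m)+\frac{d'\log_2(m+1)+2}{\lfloor m/2\rfloor}.
\]
In particular, this quantity bounds $L_Q(\cC)$. Also, for every $k\le m$,
\[
\E_{D\sim Q}\ \E_{S\sim D^k}\ \sup_{h\in\cC}|L_S(h)-L_D(h)|\le2\,\sh_Q(\cC;d',m)+O\Big(\sqrt{(d'+1)/k}\Big).
\]
\end{lemma}

The proof is in Appendix~\ref{app:m}. Combining the lemma with Theorem~\ref{thm:upper} gives the learning surface
\[
\sup_{Q\in\RE(\HH)}\E L_Q(\cC)=O\left(\frac{\kappa N_d(\HH)(d+1)^2\log^2(2nm)}{n}+\frac{(d+1)\log m}{m}\right).
\]

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Suppose $N<\infty$ and take $d'=d$. Choose $m\ge k$ so that the last term in the first bound of Lemma~\ref{lem:down} is at most $\varepsilon/2$. Then choose $n$ so that $\eta\le\varepsilon/4$. This gives local learnability with the stated resources. Conversely, Theorem~\ref{thm:lower} forces $2\varepsilon\ge4^{-d-2}\min\{1,(N-1)/n\}$ whenever $k>d$. For $\varepsilon<4^{-d-3}$ this implies $N<\infty$ and $n=\Omega((N-1)/\varepsilon)$.
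\end{proof}

\subsection{Impossibility of a global bound}\label{sec:imp}
We now construct the family of Theorem~\ref{thm:sep}. Its geometric and algebraic ingredients are collected in one lemma.

\begin{lemma}[Markers]\label{lem:markers}
Let $p\ge2$ and $r\ge1$. There is a finite set $\Omega$ of \emph{markers}, each carrying a bit $b(u)$, and there are two symmetric relations on $\Omega$, called \emph{close} and \emph{opposite}. Every marker is close to itself, opposite markers have different bits, and the following hold.
\begin{enumerate}
\item[(i)] If $u,u'$ are opposite and $w,w'$ are opposite, then some pair in $\{u,u'\}\times\{w,w'\}$ is not close.
\item[(ii)] There are jointly distributed random markers $u_1,\dots,u_p,u'_1,\dots,u'_p$ such that $u_1,\dots,u_p$ are pairwise close and each $u_i'$ is opposite to $u_i$. For each $i$, replacing $u_i$ by $u'_i$ leaves the distribution of $(u_1,\dots,u_p)$ unchanged.
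\item[(iii)] There are a prime $q$ with $r<q=O(p^5+r)$, a vector space $E$ over $\mathbb F_q$ of dimension $O(p^7)$, a linear functional $\ell_0$ on $E$, and subspaces $W_u\subseteq E$ for $u\in\Omega$, as follows. If $u\ne w$ are not opposite, then $W_u\cap W_w=\{0\}$. If they are opposite, then $W_u\cap W_w$ contains a vector $g$ with $\ell_0(g)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof idea]
Take a randomly rotated regular simplex with unit edges and one vertex at the origin. Reflecting another vertex in the opposite facet preserves the distribution and moves that vertex by more than $\sqrt2$. But a quadrilateral whose sides have length at most one cannot have two diagonals longer than $\sqrt2$. Markers are rounded vertices, and the subspaces encode their squared distances.
\end{proof}

\paragraph{The family.} Fix $r$ and $p$. A \emph{key} is a tuple $\bu=(u_1,\dots,u_r)\in\Omega^r$. Put
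\[
W_\bu=W_{u_1}\otimes\dots\otimes W_{u_r},\qquad\ell=\ell_0^{\otimes r},\qquad Y=\{x\in E^{\otimes r}:\ell(x)\in\{1,\dots,r\}\},
\]
and let $\cX_p=[p]\times Y$. For $i\in[p]$, a key $\bu$, and a coset $K$ of $W_\bu$ in $E^{\otimes r}$, define
\[
h_{i,\bu,K}(i',x)=\begin{cases}b(u_{\ell(x)})&\text{if }i'=i\text{ and }x\in K,\\0&\text{otherwise.}\end{cases}
\]
A sequence of keys $(\bu^1,\dots,\bu^p)$ is \emph{admissible} if, for each $j\in[r]$, the markers $u^1_j,\dots,u^p_j$ are pairwise close. Its class consists of the zero hypothesis and all $h_{i,\bu^i,K}$, where $i\in[p]$ and $K$ is a coset of $W_{\bu^i}$. Let $\HH_p$ be the family of these classes.

Finally, let $\cX$ be the disjoint union of the sets $\cX_p$ for $p\geq2$. Extend every hypothesis by zero, and set $\HH=\bigcup_p\HH_p$.

\medskip
To state the lower bound, let $\gamma(v,r)$ be the minimum, over nonempty $\mathcal P\subseteq\{0,1\}^r$ of VC dimension at most $v$, of the expected relative Hamming distance from a uniform vector to $\mathcal P$. Let $\lambda_v(\cC,D)=1$ if $\cC$ shatters $v+1$ points in the support of $D$, and let $\lambda_v(\cC,D)=L_D(\cC)$ otherwise.

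\begin{lemma}[Error or shattering]\label{lem:hard}
For every $v$ and every meta-algorithm that uses $n$ domains, with any number of examples each, there is $Q\in\RE(\HH_p)$ such that
\[
\E_{\cC}\ \E_{D\sim Q}\lambda_v(\cC,D)\ge(1-n/p)\,\gamma(v,r).
\]
Every domain of this $Q$ is uniform on a labeled subset of $\cX_p$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:sep}.

\section{Future work}
We have not characterized global meta-learnability. Theorem~\ref{thm:sep} shows that joint shattering does not do so, and its proof suggests looking for an analogue of the dimension of Daniely and Shalev-Shwartz \cite{ds}.

Theorem~\ref{thm:fin} shows that the cost of a global bound on a finite space is polylogarithmic, but the exponents in its two parts do not match.

Our meta-algorithm relies on realizability, since it needs a class consistent with all the remaining samples. We do not know whether the joint shattering number also characterizes local meta-learning in the agnostic setting. We also make no claim about computational efficiency.

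\appendix
\section{Appendix}
We use the Sauer--Shelah lemma \cite{sauer} throughout: a subset of $\{0,1\}^a$ of VC dimension at most $d$ has at most $\sum_{i\le d}\binom ai$ elements. This sum is at most $(a+1)^d$, and it is at most $(ea/d)^d$ when $1\le d\le a$.

\subsection{Upper bound on the number of domains}\label{app:upper}
\begin{proof}[Proof of Lemma~\ref{lem:pot}]
Let $\beta=1-1/\kappa$. For both choices of $(d',\kappa)$ we have $\beta\ge1/2$ and
\[
\sum_{i\le d}\binom{d'+1}{i}=\beta\,2^{d'+1}.
\]
Every collection counted by $\Phi_{t-1}(\GG[(A,\sigma)])$ is also counted by $\Phi_{t-1}(\GG)$. For a collection $\mathbf A$ counted by $\Phi_{t-1}(\GG)$, let $\Sigma(\mathbf A)$ be the set of labelings $\sigma$ for which $\GG[(A,\sigma)]$ jointly shatters $\mathbf A$. Call $\mathbf A$ \emph{heavy} if $|\Sigma(\mathbf A)|>\beta2^{d'+1}$.

If $\mathbf A$ is heavy, then $\Sigma(\mathbf A)$ shatters some $A'\subseteq A$ of size $d+1$. Every labeling of $A'$ extends to some $\sigma\in\Sigma(\mathbf A)$, so $\GG$ jointly shatters the collection obtained by adding $A'$ to $\mathbf A$ at index $t$. Distinct heavy collections have distinct extensions. Hence there are at most $\Phi_t(\GG)-\Phi_{t-1}(\GG)$ heavy collections. For a uniformly random $\sigma$,
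\[
\E_\sigma\Phi_{t-1}(\GG[(A,\sigma)])\le\beta\,\Phi_{t-1}(\GG)+(1-\beta)\big(\Phi_t(\GG)-\Phi_{t-1}(\GG)\big)\le\beta\,\Phi_t(\GG).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\Lambda=(d+1)\ln(2nm)$, and note that $\Lambda\ge1$.

\emph{An invariant.} We claim that $\GG_t[B_1,\dots,B_t]\ne\emptyset$ for $t=n,\dots,0$. For $t=n$ this follows from realizability. A step without an update only removes a constraint. At an update, $\cC_t$ shatters $A$, so some class in $\GG_t[B_1,\dots,B_{t-1}]$ realizes $(A,\sigma)$. That class belongs to $\GG_{t-1}[B_1,\dots,B_{t-1}]$, which proves the claim. It follows that $\cC_t$ realizes $B_t$ for every $t$.

\emph{The number of updates.} A jointly shattered collection has at most $N$ members, so
\[
\Phi_n(\HH)\le(1+nm^{d+1})^N\le e^{N\Lambda}.
\]
The value $\Phi_t(\GG_t)$ never increases during the run, and by Lemma~\ref{lem:pot} each update multiplies it by at most $e^{-1/\kappa}$. Its final value is $1$, since $\GG_0\ne\emptyset$. Thus there are at most $\nu=\lfloor\kappa N\Lambda\rfloor$ updates.

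\emph{Transcripts.} A transcript $\theta$ consists of a set $T_\theta\subseteq[n]$ of at most $\nu$ times and, for each of these times, a set of $d'+1$ positions in $[m]$ with a labeling of those positions. The number of transcripts is at most
\[
\big(1+n(2m)^{d'+1}\big)^\nu\le e^{2\Lambda\nu}.
\]
For a fixed $\theta$, let $\GG^\theta_t$ consist of the classes in $\HH$ that, for every $s\in T_\theta$ with $s>t$, realize the prescribed labels at the prescribed positions of $P_s$. Let $\cC^\theta_t$ be the union of $\GG^\theta_t[B_1,\dots,B_{t-1}]$, which may be empty. Then $\cC_t^\theta$ depends only on $B_1,\dots,B_{t-1}$ and $P_{t+1},\dots,P_n$. If $\hat\theta$ records the updates of the actual run, then $\cC_t=\cC_t^{\hat\theta}$ for all $t$.

\emph{Realizing a fresh sample.} Put $a_t^\theta=\miss_Q(\cC^\theta_t;m)$ and
\[
Z^\theta=\prod_{t=1}^n\mathbf 1[\cC^\theta_t\text{ realizes }B_t]\;e^{a^\theta_t}.
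\]
Fix the probes and integrate over $B_n,B_{n-1},\dots,B_1$, in that order. Each step contributes a factor $(1-a_t^\theta)e^{a_t^\theta}\le1$, so $\E Z^\theta\le1$. All the indicators in $Z^{\hat\theta}$ equal one. By Jensen's inequality,
\[
\E\sum_ta_t^{\hat\theta}\le\ln\E Z^{\hat\theta}\le\ln\sum_\theta\E Z^\theta\le2\Lambda\nu .
\]

\emph{Shattering a fresh sample.} Put $c_t^\theta=\sh_Q(\cC^\theta_t;d',m)$ and
\[
\widetilde Z^\theta=\prod_{t\notin T_\theta}\mathbf 1[\cC^\theta_t\text{ shatters no }d'+1\text{ points of }P_t]\;e^{c^\theta_t}.
\]
This time fix $B_1,\dots,B_n$ and integrate over $P_1,P_2,\dots,P_n$, in that order. As before, $\E\widetilde Z^\theta\le1$, and all the indicators in $\widetilde Z^{\hat\theta}$ equal one. The times in $T_{\hat\theta}$ contribute at most one each, so
\[
\E\sum_tc_t^{\hat\theta}\le\nu+2\Lambda\nu\le3\Lambda\nu .
\]
The output index is uniform on $[n]$. Dividing the two bounds by $n$ gives the theorem.
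\end{proof}

\subsection{Lower bound on the number of domains}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $N\ge2$. Let $j=\min\{N,n+1\}$, and take jointly shattered sets $A_1,\dots,A_j$ of size $d+1$. Choose independent uniform labelings $\sigma_i$, and let $D_i$ be uniform on $(A_i,\sigma_i)$. Let $Q$ select each index $i\ge2$ with probability $1/(2n)$, and index $1$ otherwise. Then $Q\in\RE(\HH)$ for every choice of labelings.

With probability $\frac{j-1}{2n}(1-\frac1{2n})^n\ge\frac{j-1}{4n}$, the new domain has an index $i\ge2$ that did not occur in training. Condition on such an outcome of the indices, and on $\cC$. The labeling $\sigma_i$ is still uniform.

If $\cC$ shatters $A_i$, we use that the first $d+1$ points drawn from $D_i$ cover $A_i$ with probability $(d+1)!/(d+1)^{d+1}\ge e^{-d-1}$. If it does not, then $\cC$ fails to realize $(A_i,\sigma_i)$ with probability at least $2^{-d-1}$, and in that event $L_{D_i}(\cC)\ge1/(d+1)$. In either case, the conditional expected error and the conditional probability of shattering sum to at least $4^{-d-1}$. The claimed bound therefore holds on average over the labelings, and hence for one choice of them.
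\end{proof}

\subsection{Number of examples per domain}\label{app:m}
\begin{proof}[Proof of Lemma~\ref{lem:down}]
Let $k=\lfloor m/2\rfloor$. Draw $D\sim Q$ and independent samples $S,S'\sim D^k$, and let $\hat h\in\cC$ minimize the error on $S$. Then $\E L_D(\hat h)=\E L_{S'}(\hat h)$.

Except with probability $\miss_Q(\cC;m)+\sh_Q(\cC;d',m)$, the class $\cC$ realizes the combined sample and has VC dimension at most $d'$ on it. This event is unchanged if we swap corresponding examples of $S$ and $S'$. Condition on a combined sample in this event, and perform each swap independently with probability $1/2$.

The class induces at most $G=(m+1)^{d'}$ labelings of the combined sample. A labeling with $a$ errors has all its errors in $S'$ with probability at most $2^{-a}$. Since $\hat h$ makes no error on $S$, its expected number of errors on $S'$ is at most
\[
\sum_{a\ge1}\min\{1,G2^{-a}\}\le\log_2G+2 .
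\]
This proves the first bound.

For the second bound, take any $k\le m$. We use two standard facts \cite[Section 3]{bbl}. The expected uniform deviation is at most twice the expected Rademacher average of the losses on the sample. On a sample of size $k$ where the class has VC dimension at most $d'$, this average is $O(\sqrt{(d'+1)/k})$. On every other sample it is at most one, and such samples have probability at most $\sh_Q(\cC;d',m)$.
\end{proof}

\subsection{Impossibility result}\label{app:sep}
\begin{proof}[Proof of Lemma~\ref{lem:markers}]
Let $M=6p^2$ and $\rho=M+\sqrt p$. A marker is a pair $(z,b)$, where $z\in\{-M,\dots,M\}^p$ and $b$ is its bit. Two markers $(z,b)$ and $(z',b')$ are close if $\|z-z'\|\le\rho$. They are opposite if $b\ne b'$ and $\|z-z'\|>\sqrt2\rho$.

\emph{Part (i).} All $z,z',y,y'\in\mathbb R^p$ satisfy
\begin{align*}
&\|z-y\|^2+\|z-y'\|^2+\|z'-y\|^2+\|z'-y'\|^2\\
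&\qquad=\|z-z'\|^2+\|y-y'\|^2+\|z+z'-y-y'\|^2 .
\end{align*}
For two opposite pairs the right side exceeds $4\rho^2$, so one of the four terms on the left exceeds $\rho^2$.

\emph{Part (ii).} Let $J$ be the $p\times p$ all-ones matrix. Choose $a_1,\dots,a_p\in\mathbb R^p$ with the positive definite Gram matrix $\Gamma=(I+J)/2$. These are unit vectors at pairwise distance one. Since $\Gamma^{-1}=2(I-J/(p+1))$, the squared distance from $a_i$ to the span of the other vectors is $1/(\Gamma^{-1})_{ii}=(p+1)/(2p)$. Let $R_i$ be the reflection in this span. It fixes $a_j$ for $j\ne i$, and
\[
\|a_i-R_ia_i\|^2=2+2/p .
\]
Draw an orthogonal matrix $O$ from Haar measure, and independent uniform bits $b_1,\dots,b_p$. Write $\mathrm{rd}$ for coordinatewise rounding to a nearest integer, and set
\[
u_i=(\mathrm{rd}(MOa_i),\,b_i),\qquad u_i'=(\mathrm{rd}(MOR_ia_i),\,1-b_i).
\]
Rounding moves a point by at most $\sqrt p/2$, so the $u_i$ are pairwise close. Using $\sqrt{1+1/p}\ge1+1/(3p)$, the distance between the points of $u_i$ and $u_i'$ is at least
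\[
\sqrt2M\Big(1+\frac1{3p}\Big)-\sqrt p=\sqrt2M+2\sqrt2\,p-\sqrt p>\sqrt2\rho .
\]
Hence $u_i$ and $u_i'$ are opposite. Replacing $(O,b_i)$ by $(OR_i,1-b_i)$ preserves the distribution. It changes $u_i$ to $u_i'$ and fixes every other $u_j$.

\emph{Part (iii).} By Bertrand's postulate, choose a prime $q$ larger than $\max\{4pM^2,r\}$ and at most twice this number. Squared distances between points of markers are integers in $[0,4pM^2]$, so their residues modulo $q$ determine them. Let $\Delta$ be the set of integers in $(2\rho^2,4pM^2]$.

Put $F=\mathbb F_q^{p+2}$ and $\varphi(z)=(1,z,\|z\|^2)\in F$. Distinct points $z$ give non-proportional vectors $\varphi(z)$. For $\delta\in\Delta$ define the hyperplane
\[
F_\delta(z)=\{(y_0,y,y_\infty)\in F:(\|z\|^2-\delta)y_0-2\langle z,y\rangle+y_\infty=0\}.
\]
Then $\varphi(z')\in F_\delta(z)$ exactly when $\|z-z'\|^2=\delta$. Set
\[
E=\bigoplus_{\delta\in\Delta}F\otimes F,\qquad
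W_{(z,0)}=\bigoplus_{\delta\in\Delta}F_\delta(z)\otimes\varphi(z),\qquad
W_{(z,1)}=\bigoplus_{\delta\in\Delta}\varphi(z)\otimes F .
\]
We view an element of $E$ as a list of matrices, and let $\ell_0$ be the sum of their top left entries. The dimension of $E$ is $|\Delta|(p+2)^2=O(p^7)$.

A nonzero matrix in an element of $W_{(z,0)}$ has row space spanned by $\varphi(z)$. A nonzero matrix in an element of $W_{(z,1)}$ has column space spanned by $\varphi(z)$. So distinct markers with the same bit have subspaces that meet only at zero.

Now suppose a vector in $W_{(z,0)}\cap W_{(z',1)}$ has a nonzero matrix at index $\delta$. This matrix is a multiple of $\varphi(z')\otimes\varphi(z)$, and $\varphi(z')\in F_\delta(z)$. Thus $\|z-z'\|^2=\delta$, and the markers are opposite. Conversely, if they are opposite, place $\varphi(z')\otimes\varphi(z)$ at index $\|z-z'\|^2$ and zero elsewhere. The resulting vector lies in both subspaces, and $\ell_0$ takes the value $1$ on it.
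\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Take $r$ independent copies of the random markers in Lemma~\ref{lem:markers}(ii). Use the $j$-th copy for the $j$-th coordinates of the keys $\bu^1,\dots,\bu^p$. This sequence of keys is admissible.

Define $Q$ as follows. Choose $i\in[p]$ and $x\in Y$ uniformly, and let $K=x+W_{\bu^i}$. The domain is uniform on $\{i\}\times(K\cap Y)$, with labels given by $h_{i,\bu^i,K}$. Then $Q\in\RE(\HH_p)$. It is enough to prove the bound on average over the keys.

Fix the index $i$ of the new domain. With probability at least $1-n/p$, no training domain has index $i$. This event is independent of the keys, and we condition on it. The distribution of $\cC$ given the keys then does not depend on $\bu^i$.

In each of the $r$ copies, toss a fair coin to decide whether to replace the $i$-th marker by its primed partner. By Lemma~\ref{lem:markers}(ii), this does not change the distribution of the keys, so we may assume that they were generated in this way. Condition on all the markers before the coins are tossed, and on $\cC$. The key $\bu^i$ is now uniform on a fixed product
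\[
\Pi=\{w_1,w_1'\}\times\dots\times\{w_r,w_r'\}
\]
of opposite pairs. In particular, its bit vector $\mathbf b=(b(u^i_1),\dots,b(u^i_r))$ is uniform on $\{0,1\}^r$.

Choose $g_j\in W_{w_j}\cap W_{w_j'}$ with $\ell_0(g_j)=1$, and let $g=g_1\otimes\dots\otimes g_r$. Then $\ell(g)=1$, and $g\in W_\bu$ for every $\bu\in\Pi$. The sets $(x+\mathbb F_qg)\cap Y$, which we call \emph{lines}, form a partition of $Y$ that does not depend on the coins. Each line has exactly $r$ points, one for each value $\ell(x)=1,\dots,r$. For every $\bu^i\in\Pi$, each set $K\cap Y$ is a union of lines, and the labels along each of these lines are $\mathbf b$.

For a line $T$, let $\lambda_T(\mathbf b)=1$ if $\cC$ shatters $v+1$ points of $\{i\}\times T$. Otherwise, let $\lambda_T(\mathbf b)$ be the relative Hamming distance from $\mathbf b$ to the restriction of $\cC$ to $\{i\}\times T$. In both cases $\E_{\mathbf b}\lambda_T(\mathbf b)\ge\gamma(v,r)$.

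We claim that $\lambda_v(\cC,D)$ is at least the average of $\lambda_T(\mathbf b)$ over the lines in the support of $D$. If $\cC$ shatters $v+1$ points of the support, this holds because $\lambda_v(\cC,D)=1$. Otherwise it holds because every $h\in\cC$ has error at least $\lambda_T(\mathbf b)$ on each such line. Averaging over the uniform point $x$ that defines $D$ gives the uniform average over all lines. Averaging over $\mathbf b$ then gives at least $\gamma(v,r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
We first determine which keys can place two given points in the same coset. Fix $p$ and a nonzero $g\in E^{\otimes r}$. For each $j\in[r]$, apply coordinate functionals to all tensor factors except the $j$-th, chosen so that the resulting vector $g^{(j)}\in E$ is nonzero. Let $\Omega_j(g)=\{u\in\Omega:g^{(j)}\in W_u\}$. By Lemma~\ref{lem:markers}(iii), distinct members of $\Omega_j(g)$ are opposite. They therefore have different bits, and $|\Omega_j(g)|\le2$. Moreover,
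\begin{equation}\label{eq:two}
g\in W_\bu\quad\Longrightarrow\quad\bu\in\Omega_1(g)\times\dots\times\Omega_r(g).
\end{equation}

\emph{Part 1.} Within one class, the positive sets of distinct hypotheses are disjoint, so the VC dimension is at most one. Each class also contains the zero hypothesis. Hence an unrealized sample contains a positive example outside all the positive sets, or two positive examples in different positive sets, or a positive and a negative example in the same one. The dual Helly number is therefore at most two.

Suppose $h_{i,\bu,K}$ is positive at two distinct points $(i,x)$ and $(i,x')$. Then $x-x'\in W_\bu$, and $K=x+W_\bu$ is determined by $\bu$. By \eqref{eq:two}, at most $2^r$ hypotheses in $\bigcup\HH$ are positive at two given points. Thus $\VC(\bigcup\HH)\le r+2$.

Every key occurs in some class, since a constant sequence of keys is admissible. The keys in $\Pi$ produce all $2^r$ labelings of a line in the proof of Lemma~\ref{lem:hard}. Thus $\VC(\bigcup\HH)\ge r$.

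\emph{Part 2.} Let $A_1,\dots,A_t$ be jointly shattered sets of size three. One class realizes the all-positive labelings. So all the sets lie in the same $\cX_p$, and each has the form
\[
A_a=\{(i_a,x_a),(i_a,x_a'),(i_a,x_a'')\}.
\]
Put $g_a=x_a-x_a'\neq0$. Consider the $2^t$ joint labelings in which the first two points of every $A_a$ are positive. For each of them, choose an admissible sequence of keys whose class realizes it. The key $\bu^{i_a}$ determines the only hypothesis of that class that is positive at $(i_a,x_a)$, and hence determines the label of $(i_a,x''_a)$. We therefore obtain $2^t$ distinct tuples $(\bu^{i_1},\dots,\bu^{i_t})$.

Fix $j\in[r]$. By \eqref{eq:two}, the vectors $(u^{i_1}_j,\dots,u^{i_t}_j)$ arising from these tuples lie in $\prod_a\Omega_j(g_a)$. Each factor is a single marker or an opposite pair, so we can regard them as binary vectors. The entries of each vector are pairwise close. By Lemma~\ref{lem:markers}(i), no two coordinates take all four combinations of values. Sauer's lemma shows that there are at most $t+1$ such vectors.

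This holds for every $j$, so $2^t\le(t+1)^r$. Hence $t=O(r\log r)$, and local learnability follows from Theorem~\ref{thm:char}.

\emph{Part 3.} If every output has VC dimension at most $v$, then $\lambda_v(\cC,D)=L_D(\cC)$. Letting $p\to\infty$ in Lemma~\ref{lem:hard} gives
\[
\sup_{Q\in\RE(\HH)}\E L_Q(\cC)\ge\gamma(v,r)\qquad\text{for all }n,m.
\]
A subset of $\{0,1\}^r$ of VC dimension less than $r$ omits a vector. So $\gamma(r-1,r)\ge2^{-r}/r>0$, which rules out global learnability at dimension $r-1$.

Finally, the relative distance from a uniform vector to a fixed one has mean $1/2$. By Hoeffding's lemma it is sub-Gaussian with variance proxy $1/(4r)$. The minimum of $G$ such variables therefore has expectation at least $1/2-\sqrt{\ln G/(2r)}$. Sauer's lemma gives $G\le(er/v)^v$, and so
\begin{equation}\label{eq:gamma}
\gamma(v,r)\ge\frac12-\sqrt{\frac{v\ln(er/v)}{2r}}.
\end{equation}
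This completes the proof.
\end{proof}

\subsection{Finite instance spaces}\label{app:fin}
\begin{proof}[Proof of Theorem~\ref{thm:fin}]
For the upper bound, run the meta-algorithm with $d'=d$, replacing every probe by a fixed list of all the points of $\cX$, of length $m'=\max\{2,|\cX|\}$. In the proof of Theorem~\ref{thm:upper}, the bounds on the number of updates and on $\E\miss_Q(\cC;m)$ hold for any fixed probes. They therefore apply with $m'$ in place of $m$ in $\Lambda$, $\nu$ and $\eta$.

If there is no update at time $t$, then $\VC(\cC_t)\le d$. If the chosen output index is an update time, which has probability at most $\nu/n\le\eta$, return a class with one hypothesis instead. The output now always has VC dimension at most $d$, and $\E\miss_Q(\cC;m)\le2\eta$. Lemma~\ref{lem:down}, with $m=\widetilde O(1/\varepsilon)$, gives the claim.

For the lower bounds, let $v=\lfloor r/10\rfloor$. By \eqref{eq:gamma}, $\gamma(v,r)\ge0.09$. Lemma~\ref{lem:markers}(iii) gives
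\[
\ln|\cX_p|\le\ln p+(\dim E)^r\ln q\le p^{Cr}
\]
for an absolute constant $C$. By Lemma~\ref{lem:hard}, a global learner for $\HH_p$ with $n\le p/2$ has error at least $0.045$ on some realizable $Q$. Error $1/100$ therefore requires $n>p/2\ge\frac12(\ln|\cX_p|)^{1/(Cr)}$.

Now consider a local learner with $n$ domains, and put $p=2n$. Suppose $k\ge|\cX_p|\ln(2|\cX_p|)$. Then $k$ examples from any domain in Lemma~\ref{lem:hard} cover its support with probability at least $1/2$. For the meta-distribution given by that lemma,
\[
\E L_Q(\cC)+2\,\E\sh_Q(\cC;v,k)\ge\E\lambda_v(\cC,D)\ge0.045,
\]
which is impossible when $\varepsilon=1/100$. Hence $k<|\cX_p|\ln(2|\cX_p|)\le|\cX_p|^2$, and so $\ln k\le(2n)^{(C+1)r}$. Taking $c=1/(C+1)$ proves both lower bounds.
\end{proof}

\end{document}
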